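# Parallel Boosting with Momentum for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic parallel algorithm that minimizes a sum $\mathcal L$ of *arbitrary* convex losses of linear predictions at an accelerated rate. For nonnegative data and weights, $\tilde O(t)$ passes over the data produce $\mathbf w$ with
$$\mathcal L(\mathbf w)\le \tfrac12\mathcal L\big((1+\tfrac1t)\mathbf u\big)+\tfrac12\mathcal L\big((1-\tfrac1t)\mathbf u\big)+\delta$$
for every competitor $\mathbf u$ in a given range. The dimensions, the range, the size of the data, the Lipschitz constants and $1/\delta$ enter only through logarithms. The error thus depends only on the curvature along the ray through the optimum. A similar bound holds for signed data, given a bound on the cancellation within each example. As a consequence, the data-independent rates for mixture maximum likelihood and for channel capacity improve from $\tilde O(1/t)$ to $\tilde O(1/t^2)$. For every loss, the number of passes is optimal among local algorithms up to logarithmic factors.

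**Keywords:** acceleration, parallel boosting, multiplicative updates, EM algorithm.

## 1 Introduction

Several classical algorithms fit a linear model by updating all its weights at once, using sums collected in one pass over the data. Examples are parallel boosting [5], the EM iteration for mixture weights and emission tomography [18], Cover's portfolio algorithm [6], and the Blahut–Arimoto algorithm [2,3]. Their updates follow the shape of the loss and need no bound on its curvature. The last three have error $O(\log n/t)$ after $t$ passes with $n$ weights, regardless of the data [2,20]. Their drawback is that this rate is slow.

Mukherjee, Canini, Frongillo and Singer [15] added momentum to parallel boosting. Their algorithm, BOOM, has error $O(\kappa\sum_j\mathsf L_j(w^*_j)^2/t^2)$, where $\kappa$ is the sparsity of the examples and $\mathsf L_j$ is the largest curvature along coordinate $j$. Later work refined the factor $\kappa$ [10]. These methods replace the loss by a global quadratic bound. No such bound exists for the exponential, logarithmic or hinge loss. The authors of [15] suspected that non-quadratic proximal functions could extend acceleration to other schemes with a guaranteed decrease in the loss.

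In the black-box setting this hope fails. The rate $1/t$ is optimal for Bregman methods on relatively smooth functions [9], and the accelerated variants require a scaling property of the divergence [11]. The recent unified analysis of multiplicative gradient methods [4] also gives $\tilde O(1/t)$ in the absence of relative strong convexity. Progress has come from special structure: $\ell_\infty$ regression [19], its entropy-regularized version [13], and packing and covering linear programs. Diakonikolas and Kornowski [8] solve the latter to relative error $\epsilon$ in $\tilde O(1/\epsilon)$ passes, and they discuss concurrent work on packing. These results are the closest to ours. Each concerns a particular objective.

We show that the linear structure of the predictions suffices to accelerate *every* convex loss. We call the algorithm BLOOM, for *b*oosting any *lo*ss with m*om*entum. After $\tilde O(t)$ passes, its error is at most a sum of second differences of the losses, taken at the optimal predictions with relative step $1/t$. A loss that is smooth near its optimal prediction contributes order $1/t^2$, and a kink there contributes order $1/t$. Its behavior elsewhere affects only logarithms. The algorithm needs no information on smoothness and evaluates only the values of the losses. To our knowledge, it gives the first $\tilde O(1/t^2)$ bounds for the problems of EM, Cover and Blahut–Arimoto with no polynomial dependence on the dimensions or the data.

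The algorithm has two parts. The outer part bounds each loss by a piecewise linear function with few knots, in the spirit of proximity scaling [12] and iterative refinement [1]. The inner part minimizes a sum of hinges with an error that counts only the hinges near their kink at the competitor. It uses several known devices: an implicit step solved by contraction [16], step sizes given by discounted running maxima [14], and a wealth potential [17]. The main difficulty is that a briefly active hinge leaves small step sizes behind it. We pay for this by lowering the temperature of the hinge whenever its activity sets a record, which is akin to setting capital aside in [7].

Sec. 2 fixes the setting. Secs. 3 and 4 develop the two parts. Sec. 5 combines them and proves the lower bound, and Sec. 6 treats specific losses. The lemmas are proved in the appendix.

## 2 Problem Setting

Vectors are written in boldface. We write $[s]_+=\max(s,0)$, and $\mathbf a^+,\mathbf a^-,|\mathbf a|$ for the coordinatewise positive part, negative part and absolute value. We are given examples $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$, the rows of a matrix $X$, and convex Lipschitz losses $\ell_i:\mathbb R\to\mathbb R$. We minimize
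$$\mathcal L(\mathbf w)=\sum_{i=1}^m\ell_i(\langle\mathbf x_i,\mathbf w\rangle)\qquad\text{over}\qquad Q=\{\mathbf w\ge\mathbf 0:E\mathbf w\le\mathbf 1\}.$$
The matrix $E$ is nonnegative and its rows include the unit vectors, so $Q\subseteq[0,1]^n$. Larger boxes are obtained by rescaling, and linear terms by using unit vectors as examples. Signed weights and the 1-norm penalty are treated in Sec. 6.

We are also given *cancellation bounds* $R_i$ such that $\langle\mathbf x_i^-,\mathbf w\rangle\le R_i$ on $Q$. For a nonnegative example we take $R_i=0$. Define
$$A_\rho\ell(s)=\tfrac12\ell(s+\rho)+\tfrac12\ell(s-\rho),\qquad r_i(s)=|s|+R_i .$$
For convex $\ell$, the average $A_\rho\ell(s)$ is nondecreasing in $\rho\ge0$. Our benchmark is
$$\mathcal L_\epsilon(\mathbf u)=\sum_{i=1}^m A_{\epsilon r_i(s_i)}\ell_i(s_i),\qquad s_i=\langle\mathbf x_i,\mathbf u\rangle. \tag{1}$$
When $X\ge0$, it equals $\frac12\mathcal L((1+\epsilon)\mathbf u)+\frac12\mathcal L((1-\epsilon)\mathbf u)$.

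Fix $\epsilon,\delta\in(0,\frac12]$. Let $B\ge2$ bound $1/\epsilon$, $1/\delta$, the dimensions and absolute entries of $X$ and $E$, the $R_i$, and the Lipschitz constants. The notation $\tilde O$ hides powers of $\log B$.

In one *pass*, each feature exchanges $O(1)$ numbers with each row of $X$ and $E$ in which it occurs. Each example also performs $O(\log B)$ scalar operations and loss evaluations. A pass has nearly linear work and polylogarithmic depth. We assume exact real arithmetic, including exponentials.

## 3 Piecewise Linear Bounds

We first construct the upper bound that takes the place of the usual quadratic one. In this section we assume $R_i\ge\delta/(2mB)$, and we set $\eta=\epsilon/800$.

*Chords.* Let $\mathbf w\in Q$ be the current point and $s=\langle\mathbf x_i,\mathbf w\rangle$. Place knots at $s$ and at $s\pm2^l\eta r_i(s)$ for $l=0,1,\dots$, stopping at the first $l$ with $2^l\eta r_i(s)\ge4B^2$. There are $O(\log B)$ knots. Let $\hat\ell_i$ interpolate $\ell_i$ linearly between them, with its outermost pieces extended to all of $\mathbb R$.

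The function $\hat\ell_i$ is convex. It dominates $\ell_i$ on $[-B^2,B^2]$, which contains all predictions made on $Q$. Hence
$$f(\mathbf v):=\sum_i\hat\ell_i(\langle\mathbf x_i,\mathbf v\rangle)\ge\mathcal L(\mathbf v)\qquad\text{for }\mathbf v\in Q. \tag{2}$$

*Hinges.* Suppose the slope of $\hat\ell_i$ jumps by $d_k\ge0$ at the knot $k$. For $h=(i,k)$ put $\mathbf a_h=\mathbf x_i/r_i(k)$, $\theta_h=k/r_i(k)$ and $\nu_h=d_kr_i(k)$. Then
$$f(\mathbf v)=c_0+\langle\mathbf c,\mathbf v\rangle+\sum_h\nu_h[z_h(\mathbf v)]_+,\qquad z_h(\mathbf v)=\langle\mathbf a_h,\mathbf v\rangle-\theta_h, \tag{3}$$
where
$$\nu_h\ge0,\qquad|\theta_h|\le1,\qquad\langle\mathbf a_h^-,\mathbf v\rangle\le1\ \text{ on }Q. \tag{4}$$
The weights $\nu_h$ and the entries of $\mathbf c$ and $\mathbf a_h$ are $B^{O(1)}$ in absolute value.

The bound $f$ guarantees a constant-factor decrease in the gap, even if we are charged for every hinge that is close to its kink.

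**Lemma 1.** *Let $\mathbf u\in Q$ and $\mathbf u'=\frac34\mathbf w+\frac14\mathbf u$. Then*
$$f(\mathbf u')+\eta\sum_{h:\,|z_h(\mathbf u')|<\eta}\nu_h\ \le\ \tfrac34\mathcal L(\mathbf w)+\tfrac14\mathcal L_\epsilon(\mathbf u).$$

## 4 Momentum for Sums of Hinges

We now minimize an arbitrary function of the form (3)–(4), with an error of the kind that Lemma 1 permits. In this section $B$ also bounds the number of hinges, the $\nu_h$, and the absolute entries of $\mathbf c$ and $\mathbf a_h$. In particular, $\|\mathbf c\|_1+\sum_h\nu_h\|\mathbf a_h\|_1\le B^5$.

*Parameters.* Let $\Lambda=\lceil C\ln B\rceil$ for a large absolute constant $C$, and set
$$\sigma=\frac1{40\Lambda},\qquad\beta=10^8\Lambda^3,\qquad K=128\Lambda^2\beta,\qquad D=2K\Lambda,$$
$$T=\Big\lceil\frac{8K^2\Lambda^2}{\epsilon}\Big\rceil,\qquad\gamma=e^{-\Lambda/T},\qquad\lambda=\frac{\epsilon}{4K\Lambda}.$$
Then
$$(1-\gamma)D\le1,\qquad2K(1-\gamma)\le\lambda,\qquad\gamma^K\ge0.99,\qquad\gamma^T=e^{-\Lambda}. \tag{5}$$
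For large $C$ we also have $\Lambda\ge\max(13,\ln2K,2\ln B)$.

We write $\mathrm{negl}$ for any quantity bounded by $(B\Lambda)^{O(1)}e^{-\Lambda}$, with an absolute exponent. We take $C$ so large that the final such term is at most $1/B\le\delta$.

*Guards.* Divide each $\mathbf a_h$ and $\theta_h$ by $4K$ and multiply $\nu_h$ by $4K$. This leaves $f$ unchanged. For each row $\mathbf e$ of $E$, add a *guard* hinge with $\mathbf a_h=\mathbf e$, $\theta_h=1$ and $\nu_h=2B^6$. Call the resulting function $f^+$. Every hinge now satisfies
$$\langle\mathbf a_h^-,\mathbf v\rangle\le1,\qquad z_h(\mathbf v)\ge-2,\qquad\langle|\mathbf a_h|,\mathbf v\rangle\le z_h(\mathbf v)+3\qquad\text{for }\mathbf v\in4KQ. \tag{6}$$

*The update.* Each hinge keeps a momentum $\xi_h$ of its arguments and a temperature $\tau_h$. Each feature keeps a momentum $\zeta_j$ of its negative gradients and an inverse step size $b_j$. In round $t$, a trial point $\mathbf v$ determines
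$$\begin{aligned}
\xi_h(\mathbf v)&=\operatorname{clip}_{[-D,D]}\big(\gamma\xi_{t-1,h}+z_h(\mathbf v)\big),&
y_h(\mathbf v)&=\big(1+e^{-\xi_h(\mathbf v)/\tau_{t,h}}\big)^{-1},\\
\mathbf g(\mathbf v)&=\mathbf c+\textstyle\sum_h\nu_hy_h(\mathbf v)\mathbf a_h,&
\zeta_j(\mathbf v)&=[\gamma\zeta_{t-1,j}-g_j(\mathbf v)]_+,\\
\mathcal T_t(\mathbf v)_j&=\exp\big(\zeta_j(\mathbf v)/b_{t,j}-\Lambda\big).
\end{aligned}$$
We move to an approximate fixed point of $\mathcal T_t$. The *activity* of a hinge is $e^{-|\xi_h|/\tau_h}$, and $P_h$ is its discounted running maximum.

**Algorithm 1.** Hinge minimization

1. Initialize $\boldsymbol\xi_0=\mathbf 0$, $\boldsymbol\zeta_0=\mathbf 0$, $\mathbf v_0=e^{-\Lambda}\mathbf 1$, $P_{0,h}=1$ and $\tau_{0,h}=\tau_{1,h}=2K$.
2. For $t=1,\dots,T$:
   - Set $\mathbf b_t=\beta\sum_h\nu_hP_{t-1,h}|\mathbf a_h|$.
   - Obtain $\hat{\mathbf v}_t$ from $\mathbf v_{t-1}$ by $\Lambda$ applications of $\mathcal T_t$.
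   - Let $\boldsymbol\xi_t,\mathbf y_t,\mathbf g_t,\boldsymbol\zeta_t,\mathbf v_t$ be the values of $\boldsymbol\xi,\mathbf y,\mathbf g,\boldsymbol\zeta,\mathcal T_t$ at $\hat{\mathbf v}_t$.
   - Set $P_{t,h}=\max\big(\gamma P_{t-1,h},\,e^{-|\xi_{t,h}|/\tau_{t,h}}\big)$.
   - Set $\tau_{t+1,h}=\tau_{t,h}-\frac K\Lambda\big(1-\gamma P_{t-1,h}/P_{t,h}\big)$.
3. Let $\bar{\mathbf w}$ be the average of the $\hat{\mathbf v}_t$ with weights proportional to $\gamma^{T-t}$.
4. Output $w_j=\bar w_j/\max\big(1,\max_{\mathbf e:\,e_j>0}\langle\mathbf e,\bar{\mathbf w}\rangle\big)$, where $\mathbf e$ ranges over the rows of $E$.

The guards make $\mathbf b_t$ positive, and $\mathbf b_{t+1}\ge\gamma\mathbf b_t$. Moreover,
$$\sum_t\Big(1-\frac{\gamma P_{t-1,h}}{P_{t,h}}\Big)\le\sum_t\ln\frac{P_{t,h}}{\gamma P_{t-1,h}}\le\Lambda .$$
Hence each temperature is nonincreasing, stays in $[K,2K]$, and falls by at most $K/\Lambda$ per round. It follows that
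$$\big|\xi_{t-1,h}/\tau_{t,h}-\xi_{t-1,h}/\tau_{t-1,h}\big|\le2. \tag{7}$$

*Analysis.* The first step is to show that the iterates stay bounded and that the fixed point is found accurately.

**Lemma 2.** *For every $t\ge1$ we have $\hat{\mathbf v}_t\in4KQ$, $\mathbf v_t\le K\mathbf 1$ and $\|\ln\mathbf v_t-\ln\hat{\mathbf v}_t\|_\infty\le2\Lambda e^{-\Lambda}$.*

Write $\mathsf S[q_t]=\sum_{t=1}^T\gamma^{T-t}q_t$ for a discounted sum. The regret of the features is governed by the final step sizes.

**Lemma 3.** *For every $\mathbf u\in Q$, we have $\mathsf S[\langle\mathbf g_t,\hat{\mathbf v}_t-\mathbf u\rangle]\le2\Lambda\langle\mathbf b_T,\mathbf u\rangle+\mathrm{negl}$.*

This bound charges each hinge for its peak activity $P_h:=P_{T-1,h}$, however brief the peak was. The next lemma offers two ways to pay. The first comes from lowering the temperature. The second holds because $\xi_h$ can only fall slowly. Let $H$ denote the binary entropy.

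**Lemma 4.** *Every hinge satisfies*
$$\big[\mathsf S[z_h(\hat{\mathbf v}_t)]\big]_++\frac{KP_h}{16\Lambda}\le\mathsf S\big[y_{t,h}z_h(\hat{\mathbf v}_t)+\lambda H(y_{t,h})\big]+\mathrm{negl}, \tag{8}$$
$$KP_h\le100\,\mathsf S[1-y_{t,h}]+\mathrm{negl}. \tag{9}$$

Together these give the guarantee we need. It is stated for the original hinges, before rescaling.

**Theorem 1.** *Algorithm 1 evaluates the update $O(\epsilon^{-1}\log^{13}B)$ times. It outputs $\mathbf w\in Q$ such that, for every $\mathbf u\in(1-\epsilon)Q$,*
$$f(\mathbf w)\le f(\mathbf u)+\epsilon\sum_{h:\,|z_h(\mathbf u)|<\epsilon}\nu_h+\delta .$$

*Proof.* We work with the hinges of $f^+$. Put $z_h^*=z_h(\mathbf u)$ and $S=\mathsf S[1]\ge1$. By the definition of $\mathbf g_t$,
$$\langle\mathbf c,\hat{\mathbf v}_t\rangle+\sum_h\nu_hy_{t,h}z_h(\hat{\mathbf v}_t)=\langle\mathbf c,\mathbf u\rangle+\sum_h\nu_hy_{t,h}z_h^*+\langle\mathbf g_t,\hat{\mathbf v}_t-\mathbf u\rangle .$$
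Combine this identity with (8) and Lemma 3. Since $2\Lambda\beta=K/(64\Lambda)$, we obtain
$$Sf^+(\bar{\mathbf w})\le S\big(c_0+\langle\mathbf c,\mathbf u\rangle\big)+\sum_h\nu_h\Psi_h+\mathrm{negl},$$
where
$$\Psi_h=\mathsf S\big[y_{t,h}z_h^*+\lambda H(y_{t,h})\big]+\frac{KP_h}{16\Lambda}\Big(\frac{\langle|\mathbf a_h|,\mathbf u\rangle}4-1\Big).$$
For all $y\in[0,1]$ and real $z$,
$$yz+\lambda H(y)\le\lambda\ln(1+e^{z/\lambda})\le[z]_++\lambda e^{-|z|/\lambda}. \tag{10}$$

If $z_h^*\le1$, then (6) shows that the second term of $\Psi_h$ is nonpositive. Hence $\Psi_h\le S\big([z_h^*]_++\lambda e^{-|z_h^*|/\lambda}\big)$.

If $z_h^*>1$, then $\langle|\mathbf a_h|,\mathbf u\rangle\le4z_h^*$. By (9) and $\Lambda\ge13$, the second term is at most $\frac12z_h^*\,\mathsf S[1-y_{t,h}]+\mathrm{negl}$. Applying (10) with $z=z_h^*/2$ gives
$$\Psi_h\le\mathsf S\big[\tfrac12z_h^*+\tfrac12y_{t,h}z_h^*+\lambda H(y_{t,h})\big]+\mathrm{negl}\le Sz_h^*+\mathrm{negl}.$$

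Therefore
$$f^+(\bar{\mathbf w})\le f^+(\mathbf u)+\sum_h\nu_h\lambda e^{-|z_h^*|/\lambda}+\mathrm{negl}.$$
The guards have $z_h^*\le-\epsilon$, so $f^+(\mathbf u)=f(\mathbf u)$ and their terms in the sum are negligible. In the original scaling, any other hinge contributes $\nu_h(\epsilon/\Lambda)e^{-\Lambda|z_h(\mathbf u)|/\epsilon}$. This is at most $\epsilon\nu_h$, and it is negligible when $|z_h(\mathbf u)|\ge\epsilon$.

Finally, step 4 ensures $\mathbf w\in Q$. Since $w_j\le1$, it also gives $\|\mathbf w-\bar{\mathbf w}\|_\infty\le\max_{\mathbf e}[\langle\mathbf e,\bar{\mathbf w}\rangle-1]_+$. The function $f$ is $B^5$-Lipschitz in this norm, so $f(\mathbf w)\le f^+(\bar{\mathbf w})$. $\square$

## 5 BLOOM: Combining the Two Parts

The full algorithm alternates between building the bound of Sec. 3 and minimizing it.

**Algorithm 2.** BLOOM

1. Add $\delta/(2mB)$ to each $R_i$, and set $\mathbf w_0=\mathbf 0$ and $J=\lceil4\ln(4B^5)\rceil$.
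2. For $k=0,\dots,J-1$:
   - Build the bound (3) around $\mathbf w_k$.
   - Let $\mathbf w_{k+1}$ be the output of Algorithm 1 on this bound, with accuracies $\eta=\epsilon/800$ and $\delta/16$.
3. Output $\mathbf w_J$.

**Theorem 2.** *For arbitrary convex Lipschitz losses, Algorithm 2 makes $O(\epsilon^{-1}\log^{14}B)$ passes and outputs $\mathbf w\in Q$ such that*
$$\mathcal L(\mathbf w)\le\mathcal L_\epsilon(\mathbf u)+\delta\qquad\text{for every }\mathbf u\in(1-\epsilon)Q .$$

*Proof.* Enlarging the $R_i$ raises $\mathcal L_\epsilon(\mathbf u)$ by at most $\delta/2$. It thus suffices to reach error $\delta/2$ with the enlarged values.

The point $\frac34\mathbf w_k+\frac14\mathbf u$ lies in $(1-\eta)Q$. By (2), Theorem 1 and Lemma 1,
$$\mathcal L(\mathbf w_{k+1})-\mathcal L_\epsilon(\mathbf u)\le\tfrac34\big(\mathcal L(\mathbf w_k)-\mathcal L_\epsilon(\mathbf u)\big)+\delta/16 .$$
The initial gap is at most $\mathcal L(\mathbf 0)-\mathcal L(\mathbf u)\le B^4$. The final gap is therefore at most $(3/4)^JB^4+\delta/4\le\delta/2$.

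Each hinge problem has size parameter $B^{O(1)}$. The $O(\log B)$ vectors $\mathbf a_h$ belonging to example $i$ are positive multiples of $\mathbf x_i$. Hence $O(1)$ passes suffice to compute $\mathbf b_t$ or to evaluate $\mathcal T_t$, and the count follows from Theorem 1. $\square$

*Optimality.* Consider the bipartite graph joining each feature to the rows in which it occurs. Call a deterministic algorithm *$t$-local* if each output weight depends only on the global parameters and on the instance within distance $2t$ of that feature. BLOOM and BOOM are $O(t)$-local when they make $t$ passes. In this class, the benchmark (1) is the right one for every loss.

**Theorem 3.** *Let $\ell$ be convex and Lipschitz, and let $\rho=1/(12t+12)$. For every $t$-local algorithm there are an instance with binary $X$ and $Q=[0,1]^n$, and a point $\mathbf u\in[\frac14,\frac34]^n$, such that the output satisfies $\mathcal L(\mathbf w)\ge\mathcal L_\rho(\mathbf u)$. Each loss in the instance is a translate of $\ell$ plus an affine function.*

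*Proof.* Add an affine function to $\ell$ so that $\ell(1)=0$ and $\ell(1+\rho)=\ell(1-\rho)=:\omega\ge0$. Convexity gives $\ell(s)\ge\omega(|s-1|/\rho-2)$ for all $s$.

Put $q=t+1$ and consider $\sum_{i=0}^{2q-1}\ell(w_i+w_{i+1})$, where $w_0=w_{2q}=a\in\{\frac14,\frac34\}$ are constants. Let $u_j=a$ for even $j$ and $u_j=1-a$ for odd $j$. Only the two end examples depend on $a$, so the output $w_q$ does not. Choose $a$ such that $|w_q-u_q|\ge\frac14$.

The triangle inequality on each half of the path gives $\sum_i|w_i+w_{i+1}-1|\ge\frac12$. Hence $\mathcal L(\mathbf w)\ge\omega(\frac1{2\rho}-4q)=2q\omega$. All predictions of $\mathbf u$ lie in $[0,1]$, so $\mathcal L_\rho(\mathbf u)\le2q\omega$. $\square$

## 6 Applications

*Mixture likelihood.* Let $X\ge0$ have no zero row, and let $\mathbf p$ be a positive probability vector. Consider maximizing $\Phi(\mathbf w)=\sum_ip_i\ln\langle\mathbf x_i,\mathbf w\rangle$ over the simplex. This is the problem of mixture weights and of log-optimal portfolios. After normalizing the columns, it is also Poisson maximum likelihood.

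**Corollary 1.** *For $t\ge2$, $O(t\log^{14}(mnt))$ passes produce a point of the simplex at which $\Phi\ge\max\Phi-1/t^2$.*

*Proof.* Scale each row to have largest entry 1. Put $\epsilon=1/(2t)$, $\delta=\epsilon^2$ and $s_0=\epsilon^2/n$. Let $\ell_i(s)=-p_i\ln s$ for $s\ge s_0$, continued by its tangent below $s_0$. Add the linear term $\sum_jw_j$ and apply Theorem 2 on $[0,2]^n$. Here $B=(mnt)^{O(1)}$.

For a maximizer $\mathbf u$ of $\Phi$,
$$\mathcal L_\epsilon(\mathbf u)\le1-\Phi(\mathbf u)-\tfrac12\ln(1-\epsilon^2)\le1-\Phi(\mathbf u)+\epsilon^2 .$$
Let $\mathbf w'=\mathbf w+s_0\mathbf 1$. Then $\langle\mathbf x_i,\mathbf w'\rangle\ge\max(\langle\mathbf x_i,\mathbf w\rangle,s_0)$. Using $1+\ln a\le a$, we get
$$1-\Phi(\mathbf w'/\|\mathbf w'\|_1)\le\|\mathbf w'\|_1-\Phi(\mathbf w')\le\mathcal L(\mathbf w)+\epsilon^2\le1-\Phi(\mathbf u)+3\epsilon^2.\qquad\square$$

*Channel capacity.* Let $x_{ij}$ be the probability of output $i$ given input $j$. Write $I(\mathbf q)$ for the mutual information under the input distribution $\mathbf q$, and $I^*$ for the capacity.

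**Corollary 2.** *For $t\ge2$, $O(t\log^{14}(mnt))$ passes produce a distribution $\mathbf q$ with $I(\mathbf q)\ge I^*-1/t^2$.*

*Proof.* Take $\ell_i(s)=s\ln s-s$ and add the linear term $\sum_jH_jw_j$, where $H_j$ is the entropy of column $j$. For a distribution $\mathbf q$ and $a>0$,
$$\mathcal L(a\mathbf q)=a\ln a-a-aI(\mathbf q)\ge-e^{I(\mathbf q)},$$
with equality at $a=e^{I(\mathbf q)}$. A minimizer $\mathbf u$ therefore has $\|\mathbf u\|_1=e^{I^*}\le n$, and $\mathcal L_\epsilon(\mathbf u)\le-e^{I^*}(1-\epsilon^2)$.

Put $\epsilon=1/(2t)$ and $\delta=\epsilon^2$. Continue each loss by its tangents outside $[\epsilon^2/m,4n^2]$. On $[0,2n]^n$ this lowers $\mathcal L$ by at most $\epsilon^2$. Theorem 2 then yields $\mathbf w=a\mathbf q\ne\mathbf 0$ with $e^{I(\mathbf q)}\ge e^{I^*}(1-3\epsilon^2)$. Finally, $-\ln(1-3\epsilon^2)\le4\epsilon^2$. $\square$

*Boosting.* We return to the objective of [15], $\mathcal L(\mathbf w)=\sum_i\ell_i(\langle\mathbf x_i,\mathbf w\rangle)+\lambda_1\|\mathbf w\|_1$ over $\mathbb R^n$, with $X$ of arbitrary signs and $0\le\lambda_1\le B$.

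**Corollary 3.** *Given $t\ge1$ and $R_i\in[1/B,B]$, $O(t\log^{14}(Bt))$ passes produce $\mathbf w$ with*
$$\mathcal L(\mathbf w)\le\sum_iA_{R_i/t}\ell_i(\langle\mathbf x_i,\mathbf u\rangle)+\lambda_1\|\mathbf u\|_1+\delta$$
*for every $\mathbf u$ such that $\|\mathbf u\|_\infty\le B$ and $\langle|\mathbf x_i|,|\mathbf u|\rangle\le R_i$ for all $i$.*

*Proof.* Write $\mathbf w=\mathbf w'-\mathbf w''$ with $\mathbf w',\mathbf w''\in[0,2B]^n$, and impose $\langle|\mathbf x_i|,\mathbf w'+\mathbf w''\rangle\le2R_i$. Bound the penalty above by the linear term $\lambda_1\langle\mathbf 1,\mathbf w'+\mathbf w''\rangle$. The numbers $2R_i$ are cancellation bounds, and $(\mathbf u^+,\mathbf u^-)\in\frac12Q$. Apply Theorem 2 with $\epsilon=1/(3t)$. $\square$

Absorb the labels into the examples and write $s_i=\langle\mathbf x_i,\mathbf u\rangle$. Up to $\delta$, Corollary 3 gives the following bounds.

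- **Logistic loss.** Since $|\ell'''|\le\ell''$, the error is at most $\sum_i\ell''(s_i)R_i^2/t^2$ once $t\ge\max_iR_i$. The global curvature $1/4$ used by BOOM is replaced by the curvature at the competitor, which is exponentially small on confidently classified examples.
- **Hinge loss.** The error is at most $\frac12\sum_i[R_i/t-|1-s_i|]_+$. Only the examples close to the margin count.
- **Exponential loss.** With $\lambda_1=0$ and $R_i=R$, we get $\mathcal L(\mathbf w)\le\cosh(R/t)\,\mathcal L(\mathbf u)$. To see this, continue $e^{-s}$ by its tangent below $-\ln m$. If the modified objective at the output is at most $m$, it equals the true one. Otherwise return $\mathbf 0$. On a box, this case is closely related to [13,19].

## 7 Conclusions

Parallel updates for linear models can be accelerated without a quadratic bound on the loss. The error is controlled by a second difference at the competitor, and Theorem 3 shows that this is the right quantity for local algorithms.

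The result is theoretical. We have run no experiments, and the constants and logarithmic powers are far too large for direct use. BLOOM also stores $O(\log B)$ numbers per example, which BOOM does not. For signed data it takes the bounds $R_i$ as input. A common bound can be found by trying all powers of two and keeping the best output. Our analysis does not adapt to a separate unknown bound for each example.

## Appendix

**Proof of Lemma 1.** We prove the inequality for each example separately and omit its index. Let $s,s^*,s'$ be the predictions of $\mathbf w,\mathbf u,\mathbf u'$. Put $\Delta=s^*-s$ and $\rho=6\eta r(s')$, so that $s'=s+\Delta/4$.

A knot $k$ is charged $\eta r(k)d_k$ when $|s'-k|<\eta r(k)$. Since $r$ is 1-Lipschitz, such a knot has $r(k)\le2r(s')$, and so $|s'-k|<\eta r(k)\le\rho/3$. On the other hand,
$$A_\rho\hat\ell(s')-\hat\ell(s')=\tfrac12\sum_kd_k\big[\rho-|s'-k|\big]_+ .$$
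Each charged knot contributes at least $d_k\rho/3$ to this sum, which covers its charge. It remains to show that
$$A_\rho\hat\ell(s')\le\tfrac34\ell(s)+\tfrac14A_{\epsilon r(s^*)}\ell(s^*). \tag{11}$$

*Case 1: $|\Delta|\ge\max(\eta r(s),4\rho)$.* There is a knot between $s+\Delta/2$ and $s+\Delta$. The convex functions $\hat\ell$ and $\ell$ agree at that knot and at $s$. Therefore
$$\hat\ell(s+\alpha\Delta)\le(1-\alpha)\ell(s)+\alpha\ell(s^*)\qquad\text{for }0\le\alpha\le\tfrac12 .$$
The points $s'\pm\rho$ correspond to two such values of $\alpha$, with mean $\frac14$. Averaging and using $\ell(s^*)\le A_{\epsilon r(s^*)}\ell(s^*)$ gives (11).

*Case 2: $|\Delta|<\max(\eta r(s),4\rho)$.* Write $r^*=r(s^*)$. Then $|\Delta|\le24\eta(r^*+|\Delta|)$, so $|\Delta|\le48\eta r^*$ and $r(s),r(s')\le2r^*$. The points $s'\pm\rho$ are within $24\eta r^*$ of $s$. Each lies between consecutive knots that are within $48\eta r^*$ of $s$, and hence within $\rho^*:=100\eta r^*=\epsilon r^*/8$ of $s^*$.

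Adding an affine function to $\ell$ changes both sides of (11) equally. We may thus assume $\ell\ge0$ and $\ell(s^*)=0$. Convexity then gives
$$A_\rho\hat\ell(s')\le\max_\pm\ell(s^*\pm\rho^*)\le2A_{\rho^*}\ell(s^*)\le\tfrac14A_{8\rho^*}\ell(s^*),$$
which implies (11). $\square$

**Proof of Lemma 2.** For a row $\mathbf e$ of $E$, let $\bar{\mathbf e}$ be $\mathbf e$ with its entries below $1/n$ set to zero. Let $Z_t=\{\mathbf v:e^{-\Lambda}\mathbf 1\le\mathbf v\le e^\sigma\mathbf v_{t-1}\}$. We prove three statements by induction on $t$.

(i) $\hat{\mathbf v}_t,\mathbf v_t\in Z_t$ and $\|\ln\mathbf v_t-\ln\hat{\mathbf v}_t\|_\infty\le2\Lambda e^{-\Lambda}$.

(ii) If $\langle\mathbf a_h^+,\mathbf v_t\rangle\ge K$, then $\xi_{t,h}=D$.

(iii) $\langle\bar{\mathbf e},\mathbf v_t\rangle\le K$ for every row $\mathbf e$.

For the unit rows, (iii) says that $\mathbf v_t\le K\mathbf 1$. It then gives $\mathbf v_t\in2KQ$ and $Z_{t+1}\subseteq4KQ$. So the three statements imply the lemma.

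At $t=0$, statements (ii) and (iii) hold because $\langle|\mathbf a_h|,\mathbf v_0\rangle\le B^2e^{-\Lambda}\le1$. Now let $t\ge1$ and assume the statements for all earlier rounds. Then (6) holds on $Z_t$.

*The gradient is stable.* Fix $h$ and let $\mathbf v\in Z_t$. There are two cases.

- If $\langle\mathbf a_h^+,\mathbf v_{t-1}\rangle<K$, then $|z_h(\mathbf v)|$ and $\langle|\mathbf a_h|,\mathbf v\rangle$ are at most $2K+1$.
- Otherwise $\xi_{t-1,h}=D$ by (ii), and $\xi_h(\mathbf v)\in[D-3,D]$. Here $\xi_h(\mathbf v)<D$ forces $z_h(\mathbf v)<1$, and so $\langle|\mathbf a_h|,\mathbf v\rangle\le4$.

In both cases $|\xi_h(\mathbf v)-\xi_{t-1,h}|\le3K$. The gradient of $z_h$ with respect to $\ln\mathbf v$ has 1-norm $\langle|\mathbf a_h|,\mathbf v\rangle$, and $Z_t$ is a box in these coordinates. Hence $\xi_h$ is $3K$-Lipschitz on $Z_t$ for the metric $\|\ln\mathbf v-\ln\mathbf v'\|_\infty$.

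By (7), $\xi_h(\mathbf v)/\tau_{t,h}$ is within 5 of $\xi_{t-1,h}/\tau_{t-1,h}$. On that interval, the derivative of the logistic function is at most $e^5P_{t-1,h}$. Summing over the hinges gives, for $\mathbf v,\mathbf v'\in Z_t$,
$$|g_j(\mathbf v)-g_j(\mathbf v')|\le\frac{450\,b_{t,j}}\beta\|\ln\mathbf v-\ln\mathbf v'\|_\infty,\qquad|g_j(\mathbf v)-g_{t-1,j}|\le\frac{750\,b_{t,j}}\beta, \tag{12}$$
where the second inequality is for $t\ge2$. The same bounds hold in all earlier rounds.

*Weights grow slowly.* We claim that $-g_j(\mathbf v)\le\sigma b_{t,j}$ on $Z_t$. Put $W=700\Lambda^2\le K$.

If $t\le W$, then all $P_{t-1,h}\ge\frac12$. The unit guard of feature $j$ has weight at least $|c_j|$, so
$$|g_j(\mathbf v)|\le2\sum_h\nu_h|a_{h,j}|\le4b_{t,j}/\beta\le\sigma b_{t,j}.$$

Suppose that $t>W$ and the claim fails. For $t-W\le s<t$ we have $b_{s,j}\le2b_{t,j}$. Chaining the second bound in (12) gives
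$$-g_{s,j}\ge(\sigma-1500W/\beta)\,b_{t,j}\ge\sigma b_{t,j}/2 .$$
Since $\zeta_{s,j}\ge\gamma\zeta_{s-1,j}-g_{s,j}$ and the momenta $\zeta_{s,j}$ are nonnegative, it follows that $\zeta_{t-1,j}\ge W\sigma b_{t,j}/4>4\Lambda b_{t,j}$. But (iii) gives $\zeta_{t-1,j}=b_{t-1,j}(\Lambda+\ln v_{t-1,j})\le4\Lambda b_{t,j}$. This contradiction proves the claim.

*Statement (i).* From $\mathbf b_t\ge\gamma\mathbf b_{t-1}$, or from $\boldsymbol\zeta_0=\mathbf 0$ when $t=1$, we get
$$\ln\mathcal T_t(\mathbf v)_j\le\ln v_{t-1,j}+[-g_j(\mathbf v)]_+/b_{t,j}. \tag{13}$$
By the claim, $\mathcal T_t$ maps $Z_t$ into itself. By (12), it contracts the logarithmic metric by a factor of at most $450/\beta\le1/e$. The set $Z_t$ contains $\mathbf v_{t-1}$ and has diameter at most $\Lambda+\ln2K\le2\Lambda$. This proves (i), and in particular $\hat{\mathbf v}_t\ge\mathbf v_t/2$.

*Statement (ii).* Suppose $\langle\mathbf a_h^+,\mathbf v_t\rangle\ge K$. This quantity starts at no more than 1 and grows by a factor of at most $e^\sigma$ per round. Hence $t\ge40\Lambda$, and $\langle\mathbf a_h^+,\hat{\mathbf v}_s\rangle\ge K/(2e)$ in each of the last $40\Lambda$ rounds $s$. By (5) and (6), these rounds satisfy
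$$\xi_{s,h}\ge\min(D,\ \xi_{s-1,h}+K/10).$$
Since $40\Lambda\cdot K/10=2D$, we conclude that $\xi_{t,h}=D$.

*Statement (iii).* Suppose $\langle\bar{\mathbf e},\mathbf v_t\rangle>K$. By (ii), the guard of $\mathbf e$ has $y_{t,h}\ge\frac12$. All guards contribute nonnegatively to the gradient. So every $j$ with $e_j\ge1/n$ has $g_{t,j}\ge B^6/n-B^5\ge0$, and (13) gives $v_{t,j}\le v_{t-1,j}$. Then $\langle\bar{\mathbf e},\mathbf v_t\rangle\le\langle\bar{\mathbf e},\mathbf v_{t-1}\rangle\le K$, a contradiction. $\square$

**Proof of Lemma 3.** Fix a feature and omit its index. For $\zeta\ge0$ let
$$\varphi(\zeta,b)=e^{-\Lambda}b\,(e^{\zeta/b}-1).$$
This function is nonnegative, convex in $\zeta$, nonincreasing in $b$, and homogeneous of degree one. Put $\varphi_t=\varphi(\zeta_t,b_t)$ and $\varphi_0=0$. Then $\varphi(\gamma\zeta_{t-1},b_t)\le\gamma\varphi_{t-1}$ and $\partial_\zeta\varphi(\zeta_t,b_t)=v_t$. Hence
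$$\varphi_t-\gamma\varphi_{t-1}\le v_t(\zeta_t-\gamma\zeta_{t-1})\le-g_tv_t+e^{-\Lambda}|g_t| .$$
The last step holds because either $\zeta_t=\gamma\zeta_{t-1}-g_t$, or else $\zeta_t=0$ and $v_t=e^{-\Lambda}$.

Taking the discounted sum gives $\mathsf S[g_tv_t]\le\mathrm{negl}$. By Lemma 2, the same holds with $\hat v_t$ in place of $v_t$. Also,
$$-\mathsf S[g_t]\le\zeta_T=b_T(\Lambda+\ln v_T)\le2\Lambda b_T .$$
Multiply this inequality by $u_j\ge0$, add the preceding bound, and sum over the features. $\square$

**Proof of Lemma 4.** Fix a hinge and omit its index. Write $z_t=z(\hat{\mathbf v}_t)$ and $p_t=e^{-|\xi_t|/\tau_t}$. Let
$$\psi(\xi,\tau)=\tau\ln(1+e^{\xi/\tau})=\max_{y\in[0,1]}\{y\xi+\tau H(y)\},\qquad\psi_t=\psi(\xi_t,\tau_t).$$
The maximum defining $\psi_t$ is attained at $y_t$. Let $o_t=\gamma\xi_{t-1}+z_t-\xi_t$ be the amount removed by clipping. Using $y_t$ as a test point in $\psi(\xi_{t-1},\tau_t)$ and applying (5), we get
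$$\psi_t-\gamma\psi(\xi_{t-1},\tau_t)\le y_t(z_t-o_t)+\lambda H(y_t). \tag{14}$$
If $o_t>0$ then $y_t\ge1-e^{-\Lambda}$, and if $o_t<0$ then $y_t\le e^{-\Lambda}$. Hence $y_to_t\ge[o_t]_+-\mathrm{negl}$.

Next we bound the gain from lowering the temperature. The derivative $\partial_\tau\psi$ is the entropy of the maximizer, which is at least $\ln(1+e^{-|\xi|/\tau})\ge\frac12e^{-|\xi|/\tau}$. For $t\ge2$, we have $\tau_t<\tau_{t-1}$ only if $P_{t-1}=p_{t-1}$. By (7),
$$\gamma\big(\psi_{t-1}-\psi(\xi_{t-1},\tau_t)\big)\ge\gamma(\tau_{t-1}-\tau_t)\frac{p_{t-1}}{2e^2}\ge\frac K{16\Lambda}\big(P_{t-1}-\gamma P_{t-2}\big). \tag{15}$$
For $t=1$ the left side is zero. Combine (14) with (15) and take the discounted sum. The terms in $\psi$ and in $P$ telescope, and their initial values are negligible. This leaves
$$\psi_T+\mathsf S\big[[o_t]_+\big]+\frac{KP_{T-1}}{16\Lambda}\le\mathsf S[y_tz_t+\lambda H(y_t)]+\mathrm{negl}.$$
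Since $\mathsf S[z_t]=\xi_T+\mathsf S[o_t]$ and $\psi_T\ge[\xi_T]_+$, inequality (8) follows.

For (9), choose $0\le t\le T-1$ with $P_{T-1}=\gamma^{T-1-t}p_t$. If $t<K$, then $P_{T-1}\le2e^{-\Lambda}$ and we are done.

Otherwise, consider the $K$ rounds $s$ with $t-K<s\le t$. By (5) and (6), $\xi$ falls by at most 3 per round, so $\xi_s\le|\xi_t|+3K$. Since $\tau_s\ge\tau_t\ge K$, we have $\xi_s/\tau_s\le|\xi_t|/\tau_t+3$, and thus $1-y_s\ge p_t/(2e^3)$. Each of these rounds has discount $\gamma^{T-s}\ge\frac12\gamma^{T-1-t}$. Therefore
$$\sum_{s=1}^T\gamma^{T-s}(1-y_s)\ge\frac{KP_{T-1}}{4e^3}\ge\frac{KP_{T-1}}{100}.\qquad\square$$
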